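# A Short Proof for Online Optimization with Feedback Delay and Nonlinear Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online optimization in which the minimizer of each hitting cost arrives $k$ rounds late and the switching cost depends nonlinearly on the last $p$ actions. Pan, Shi, Lin, and Wierman proved that Iterative Regularized Online Balanced Descent (iROBD) has a constant, dimension-free competitive ratio in this setting. We give a short, self-contained proof of their theorem, with explicit constants. The main observation is that the estimation step of iROBD has a closed-form solution, which reduces the effect of delay to a geometric sum. The resulting bound also matches the base of the exponential in their lower bound.

## 1 Introduction

We consider online convex optimization with switching costs. In each round a learner selects an action $y_t$ and pays a hitting cost $f_t(y_t)$. It also pays for deviating from a point $\delta(y_{t-1},\dots,y_{t-p})$ determined by its recent actions. In a tracking task, for instance, $f_t$ measures the distance to a moving target and $\delta$ describes how the system drifts when no control is applied.

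Pan, Shi, Lin, and Wierman [1] studied this problem with two complications: the target is observed only after $k$ rounds, and $\delta$ is nonlinear. Their main theorem bounds the competitive ratio of iROBD, which repeatedly estimates the missing costs and runs a delay-free algorithm, ROBD, on the estimates.

Their proof follows the errors in these estimates. It uses a perturbation lemma for ROBD, the strong convexity of a Moreau envelope, and a weighted sum of cost inequalities for all delays $1,\dots,k$, with weights tuned so that every error term has a nonpositive coefficient. A separate potential function argument compares ROBD with the offline optimum.

### 1.1 Contributions

We prove the same theorem, for the same algorithm and under the same assumptions, without these tools. There are two simplifications.

First, the estimates can be computed exactly. The optimistic guess is always that the target lies where the system would drift anyway. Thus iROBD takes the last available ROBD actions and iterates $\delta$ for $k$ steps. Its distance from ROBD is then bounded by the triangle inequality, and no estimation errors need to be tracked.

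Second, we measure distances between whole trajectories. One Lipschitz inequality then handles the memory throughout the proof, and the analysis of ROBD comes down to completing a square.

## 2 Model and Preliminaries

We use the model of [1]. Actions lie in a nonempty closed convex set $\mathcal K\subseteq\mathbb R^d$, and $\Pi$ denotes Euclidean projection onto $\mathcal K$. In the unconstrained case $\Pi$ is the identity. The initial points $y_{1-p},\dots,y_0$ are fixed and shared by all algorithms. We write $y_{t-1:t-p}$ for $(y_{t-1},\dots,y_{t-p})$.

The hitting cost in round $t$ is $f_t(y)=h_t(y-v_t)$. Here $h_t:\mathbb R^d\to\mathbb R_{\ge0}$ is minimized at $0$, and is $m$-strongly convex and $l$-strongly smooth with $0<m\le l$:
$$
\frac m2\|a-b\|^2\le h_t(a)-h_t(b)-\langle\nabla h_t(b),a-b\rangle\le\frac l2\|a-b\|^2 .
$$
The switching cost is $\frac12\|y_t-\delta(y_{t-1:t-p})\|^2$ for a known map $\delta:(\mathbb R^d)^p\to\mathbb R^d$.

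With delay $k\ge0$, the learner chooses $y_t$ knowing $h_1,\dots,h_t$ and $v_1,\dots,v_{t-k}$. Its total cost is $H(y)+M(y)$, where
$$
H(y)=\sum_{t=1}^T f_t(y_t),\qquad M(y)=\frac12\sum_{t=1}^T\|y_t-\delta(y_{t-1:t-p})\|^2 .
$$
The *competitive ratio* is the least $C$ such that, on every instance, this cost is at most $C\,(H(z)+M(z))$ for all $z\in\mathcal K^T$.

### 2.1 Related Work

ROBD is due to Goel, Lin, Sun, and Wierman [2], who treated the switching cost $\frac12\|y_t-y_{t-1}\|^2$. Shi et al. [3] extended it to linear $\delta$ and handled one round of delay by optimistically tracking the delay-free ROBD trajectory. Pan et al. [1] iterated this construction to obtain iROBD, and theirs is the only earlier proof of its guarantee that we know of. We keep the strategy of [1, 3] of comparing with delay-free ROBD. Our Lemma 3 is their bound for ROBD, and its proof starts from the same strong convexity inequality.

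Li, Yang, Wierman, and Ren [4] use iROBD as an expert inside a learning-augmented algorithm and quote its guarantee from [1]. They bound the cost of a trajectory through its distance from a reference trajectory, much as we do in our last step. Zhang et al. [5] give simple analyses of greedy algorithms, without delay or nonlinear memory.

Two ideas we use are familiar in control. One is to compensate for delay by simulating a model forward. In particular, Yu et al. [6] analyze a linear quadratic controller that treats unobserved disturbances as zero, and geometric sums appear in its competitive ratio. The other is to bound gains between whole signals, as in the small-gain method [7].

## 3 The Algorithm and Its Competitive Ratio

Fix $\lambda>0$. One step of ROBD, with hitting cost $f$ and memory $a_{1:p}$, returns
$$
\mathrm{ROBD}(f,a_{1:p})=\arg\min_{y\in\mathcal K}\ f(y)+\frac\lambda2\|y-\delta(a_{1:p})\|^2 .
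$$
The delay-free trajectory is $\hat y_t=\mathrm{ROBD}(f_t,\hat y_{t-1:t-p})$. In round $t$, the learner can compute it up to time $t-k$.

**Algorithm iROBD($\lambda$) [1].** In round $t$, let $\tau=\max\{t-k,0\}$.

1. Set $s_i=\hat y_i$ for $i\le\tau$.
2. For $i=\tau+1,\dots,t$, set
$$
\tilde v_i=\arg\min_v\min_{y\in\mathcal K}\ h_i(y-v)+\frac\lambda2\|y-\delta(s_{i-1:i-p})\|^2,
\qquad
s_i=\mathrm{ROBD}\big(h_i(\cdot-\tilde v_i),\,s_{i-1:i-p}\big).
$$
3. Play $y_t=s_t$.

### 3.1 Main Result

For $a\ge0$ with $m+(1-a^2)\lambda>0$, write
$$
R(a)=\max\left\{\frac1\lambda,\ \frac{m+\lambda}{m+(1-a^2)\lambda}\right\}.
$$

**Theorem 1.** *Let the hitting costs be $m$-strongly convex and $l$-strongly smooth, and let $\delta$ be $L_i$-Lipschitz in its $i$th argument for $1\le i\le p$. Put*
$$
\alpha=\sum_{i=1}^pL_i,\qquad S_j=\sum_{0\le i<j}\alpha^i .
$$
*If $\lambda>0$ and $m+(1-\alpha^2)\lambda>0$, then the competitive ratio of iROBD($\lambda$) with delay $k$ is at most*
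$$
\max\left\{2\lambda,\ 2lS_k^2+4S_{k+1}^2\right\}R(\alpha). \tag{1}
$$
*In particular, let $L=\max_iL_i$ and $B=\max\{1,\ l+2p^2L^2\}$. If $\lambda>0$ and $m+(1-p^2L^2)\lambda>0$, then the competitive ratio is at most*
$$
\max\left\{2\lambda,\ 72B^k\right\}\cdot\max\left\{\frac1\lambda,\ \frac{m+\lambda}{m+(1-p^2L^2)\lambda}\right\}. \tag{2}
$$

The proof is in Section 4.

**Remark 1.** Theorem 1 of [1] states the bound as $O(\beta^kR(pL))$, where $\beta=l+2p^2L^2$. For $\beta\ge1$, (2) gives this bound with implied constant $\max\{2\lambda,72\}$. The constants in the proof in [1] also depend on $\lambda$, and Remark 2 shows that this is unavoidable.

For $\beta<1$, the quantity $\beta^kR(pL)$ tends to zero as $k$ grows, so it cannot bound a competitive ratio uniformly in $k$. The proof in [1] yields a product of $k$ factors, each $O(\beta)$ with constants depending on $m$ and $\lambda$. This form also follows from (2), for every $\beta$, because $\beta\ge m$ gives $B\le\max\{1,1/m\}\,\beta$.

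### 3.2 Tightness

With the other parameters fixed, the bound (1) is $O(1)$ in $k$ when $\alpha<1$, $O(k^2)$ when $\alpha=1$, and $O(\alpha^{2k})$ when $\alpha>1$.

For $\delta(y)=\alpha y$ with $\alpha>1$ and $l=m$, Theorem 4 of [1] shows that every online algorithm has competitive ratio at least $m(\alpha^{2k}-1)/(\alpha^2-1)$. Hence the base $\alpha^2$ is optimal. The next remark treats $\alpha=1$ and the dependence on $\lambda$. Nothing in this subsection is used to prove Theorem 1.

**Remark 2.** Take $\mathcal K=\mathbb R$, $p=1$, $\delta(y)=y$, $y_0=0$, $h_t(y)=y^2/2$, and $v_t=t$. Following the target costs $T/2$. An algorithm with $y_t\le t/2$ for all $t\le T$ pays at least $\sum_{t\le T}t^2/8\ge T^3/24$, so its ratio is at least $T^2/12$. We apply this twice.

- Let $T=k$. As in the lower bound of [1], a deterministic algorithm with finite ratio must play $0$ throughout, since it cannot rule out $v_1=\dots=v_k=0$. Its ratio is therefore at least $k^2/12$.
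- Let $\lambda=2T$. Then $\hat y_t=(t+\lambda\hat y_{t-1})/(1+\lambda)$, so $0\le\hat y_t\le t^2/\lambda\le t/2$ by induction. By (4) below, iROBD plays $\hat y_{\max\{t-k,0\}}\le t/2$. Its ratio is at least $\lambda^2/48$, whereas $R(1)=1+\lambda$. So the factor of order $\lambda$ in (1) and (2) is necessary.

## 4 Proofs

We first bound the distance from iROBD to ROBD, then bound the cost of ROBD, and finally combine the two.

View a trajectory $x=(x_1,\dots,x_T)$ as one vector, with $\|x\|^2=\sum_{t=1}^T\|x_t\|^2$. Entries with index $t\le0$ always denote the shared initial points. For trajectories $x^1,\dots,x^p$ and $x$, define
$$
\Delta(x^1,\dots,x^p)_t=\delta(x^1_{t-1},\dots,x^p_{t-p}),\qquad \Delta x=\Delta(x,\dots,x).
$$
Then $M(x)=\frac12\|x-\Delta x\|^2$. For every trajectory $z$,
$$
\|\Delta(x^1,\dots,x^p)-\Delta z\|\le\sum_{i=1}^pL_i\|x^i-z\|\le\alpha\max_i\|x^i-z\|. \tag{3}
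$$
Indeed, changing one argument of $\delta$ at a time shows that the $t$th entry of the difference has norm at most $\sum_iL_i\|x^i_{t-i}-z_{t-i}\|$. Now apply the triangle inequality in $\mathbb R^T$. The time shifts do not increase the norms, because $x^i$ and $z$ agree at indices $t\le0$.

### 4.1 The Effect of Delay

Let $u=\|\hat y-\Delta\hat y\|$, so that $u^2=2M(\hat y)$.

**Lemma 2.** *The trajectory $y$ of iROBD with delay $k$ satisfies $\|y-\hat y\|\le S_k\,u$.*

*Proof.* In step 2 of the algorithm, the pair $(v,y)=(\tilde v_i,s_i)$ jointly minimizes
$$
h_i(y-v)+\frac\lambda2\|y-\delta(s_{i-1:i-p})\|^2\qquad\text{subject to }y\in\mathcal K .
$$
The first term is smallest exactly when $v=y$, and the second exactly when $y=\Pi\,\delta(s_{i-1:i-p})$. Both conditions can be met at once, so
$$
\tilde v_i=s_i=\Pi\,\delta(s_{i-1:i-p}). \tag{4}
$$

Let $y^{(j)}$ be the trajectory of iROBD with delay $j$, and put $y^{(j)}=\hat y$ for $j\le0$. Consider round $t$ with delay $j\ge1$. Its entry $s_{t-i}$ equals $y^{(j-i)}_{t-i}$, because both are obtained by following $\hat y$ up to time $\max\{t-j,0\}$ and applying (4) afterwards. Hence
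$$
y^{(j)}_t=\Pi\,\delta\big(y^{(j-1)}_{t-1},\dots,y^{(j-p)}_{t-p}\big).
$$

We show that $\|y^{(j)}-\hat y\|\le S_ju$ by induction on $j$. For $j\le0$ both sides vanish. For $j\ge1$, projection does not increase the distance to $\hat y_t\in\mathcal K$, so
$$
\|y^{(j)}-\hat y\|\le\big\|\Delta(y^{(j-1)},\dots,y^{(j-p)})-\Delta\hat y\big\|+\|\Delta\hat y-\hat y\|\le\alpha S_{j-1}u+u=S_ju .
$$
The second inequality uses (3), the induction hypothesis, and the fact that $S_j$ is nondecreasing in $j$. ∎

### 4.2 The Cost of ROBD

**Lemma 3.** *If $\mu:=m+(1-\alpha^2)\lambda>0$, then every $z\in\mathcal K^T$ satisfies*
$$
\frac1\lambda H(\hat y)+M(\hat y)\le R(\alpha)\,\big(H(z)+M(z)\big).
$$

*Proof.* The point $\hat y_t$ minimizes an $(m+\lambda)$-strongly convex function over $\mathcal K$. The value of that function at $z_t$ therefore exceeds its value at $\hat y_t$ by at least $\frac{m+\lambda}2\|z_t-\hat y_t\|^2$. Summing over $t$ gives
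$$
H(\hat y)+\lambda M(\hat y)\le H(z)+\frac\lambda2\|z-\Delta\hat y\|^2-\frac{m+\lambda}2\|z-\hat y\|^2 .
$$
Put $a=\|z-\Delta z\|$ and $r=\|z-\hat y\|$. By (3), $\|z-\Delta\hat y\|\le a+\alpha r$. So the last two terms total at most
$$
\frac\lambda2(a+\alpha r)^2-\frac{m+\lambda}2r^2
=\frac{\lambda(m+\lambda)}{2\mu}a^2-\frac\mu2\Big(r-\frac{\lambda\alpha a}{\mu}\Big)^2
\le\frac{\lambda(m+\lambda)}{\mu}M(z).
$$
Dividing by $\lambda$ proves the lemma. ∎

### 4.3 Proof of Theorem 1

Add the smoothness inequalities for $f_t$, based at $\hat y_t$, at the two points $y_t$ and $2\hat y_t-y_t$. The gradient terms cancel, and since $f_t\ge0$,
$$
f_t(y_t)\le f_t(y_t)+f_t(2\hat y_t-y_t)\le2f_t(\hat y_t)+l\|y_t-\hat y_t\|^2 .
$$
Summing over $t$ and applying Lemma 2 gives $H(y)\le2H(\hat y)+2lS_k^2M(\hat y)$.

For the switching cost, (3) and Lemma 2 give
$$
\|y-\Delta y\|\le\|y-\hat y\|+u+\|\Delta\hat y-\Delta y\|\le(S_k+1+\alpha S_k)\,u\le2S_{k+1}u,
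$$
so $M(y)\le4S_{k+1}^2M(\hat y)$. Adding the two bounds,
$$
H(y)+M(y)\le\max\left\{2\lambda,\ 2lS_k^2+4S_{k+1}^2\right\}\Big(\frac1\lambda H(\hat y)+M(\hat y)\Big),
$$
and Lemma 3 yields (1).

To deduce (2), note that $\alpha\le pL$, so (1) applies and $R(\alpha)\le R(pL)$. Since $\alpha\le\sqrt{B/2}$ and $B\ge1$,
$$
S_j^2\le B^{j-1}\Big(\sum_{i\ge0}2^{-i/2}\Big)^2\le12B^{j-1}.
$$
As $l\le B$, we conclude that $2lS_k^2+4S_{k+1}^2\le24B^k+48B^k=72B^k$. ∎

## 5 Connection to Online Control

Consider the system $x_t=G(x_{t-1})+u_{t-1}$ with total cost $\sum_{t=1}^T\big(f_t(x_t)+\frac12\|u_{t-1}\|^2\big)$. Suppose that $G$ is $\alpha$-Lipschitz and that the input $u_{t-1}$ is chosen knowing $h_1,\dots,h_t$ and $v_1,\dots,v_{t-k}$. As observed in [1], this is the model of Section 2 with $\mathcal K=\mathbb R^d$, $p=1$, $\delta=G$, and $y_t=x_t$.

By (4), for $t\ge k$ the iROBD controller steers the state to $G^k(\hat y_{t-k})$, where $G^k$ is the $k$-fold composition of $G$. For every $\lambda$ allowed in Theorem 1, its competitive ratio is at most (1). In particular, the ratio is bounded independently of the delay when $G$ is a contraction.

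## 6 Concluding Remarks

The competitive guarantee of iROBD follows from the closed form (4) and the Lipschitz inequality (3). The closed form also shows that the algorithm needs only one ROBD step per round, followed by at most $k$ evaluations of $\Pi\,\delta$. It never uses $h_{t-k+1},\dots,h_t$, so Theorem 1 still holds when the entire hitting cost, and not only its minimizer, is revealed $k$ rounds late.

If the learner is also given a set known to contain the current minimizer, as in [3], the optimistic estimate need not satisfy (4). It would be interesting to find an equally short analysis that benefits from such information.
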